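\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{Sharper Bounds for Proportionally Fair Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well proportionality can be approximated in centroid clustering over a general metric. Chen, Fain, Lyu, and Munagala proved that a $(1+\sqrt2)$-proportional clustering always exists, and the best known lower bound, due to Cookson, Deltl, and Oh, is $2.1508$. We raise the lower bound to $2.175$ with an instance that can be checked by hand. Like the earlier instances, it comes from the problem of choosing one center that no majority wants to abandon. For that problem we also lower the upper bound from $1+\sqrt2\approx 2.414$ to $2.245$, by showing that local search cannot cycle. This yields a polynomial time algorithm for $2.245$-proportional clustering with two centers. For an arbitrary number of centers, the upper bound remains $1+\sqrt2$.
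\end{abstract}

\section{Introduction}
\label{sec:introduction}
When the points being clustered are people, a center is a resource that each of them would like to have nearby. Chen, Fain, Lyu, and Munagala~\cite{CFLM} proposed that if $k$ centers are chosen for $n$ people, then no $n/k$ of them should be able to name a location that they all prefer to every chosen center. This requirement, called proportionality, cannot always be met. One therefore asks that no such group can reduce all of its distances by a factor greater than $\rho$. The main theorem of~\cite{CFLM} is that their Greedy Capture algorithm achieves $\rho=1+\sqrt2$. The best achievable value is still unknown.

The example behind the lower bound of~\cite{CFLM} illustrates the difficulty. Three villages of equal size share one clinic, which can be built at one of three locations. Each village is at distances $1$, $2$, and $4$ from these locations, in rotating order. Wherever the clinic is built, two villages can halve their distance by moving it, and three such moves bring it back to where it started.

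The general lower bounds known so far all come from cycles of this kind, so it is natural to ask how large a factor a majority can gain at every step of a cycle. Before this work the answer was known to lie between $2.1508$ and $1+\sqrt2$. We place it between $2.175$ and $2.245$.

\subsection{Preliminaries and Definition of Proportionality}
We use the notation of~\cite{CFLM}. There is a set $\N$ of $n$ points, a set $\M$ of $m$ feasible centers, and a distance $d$ on $\N\cup\M$ that obeys the triangle inequality. Points may coincide, and we assume nothing about $\N\cap\M$. For $X\subseteq\M$, write $D_i(X)=\min_{x\in X}d(i,x)$.

\begin{definition}
Let $X\subseteq\M$ consist of $k$ centers. A set $S\subseteq\N$ with $|S|\ge\lceil n/k\rceil$ is a \textbf{$\rho$-blocking coalition} if some $y\in\M$ satisfies $\rho\, d(i,y)<D_i(X)$ for all $i\in S$. If there is no such set, $X$ is \textbf{$\rho$-proportional}.
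\end{definition}

The clinic example corresponds to the following single-center notion, known as the Droop core with $k=1$~\cite{KP26,CDOa}.

\begin{definition}
A center $y$ \textbf{$\rho$-defeats} a center $x$ if more than $n/2$ points $i$ satisfy $\rho\, d(i,y)<d(i,x)$. A center that is not $\rho$-defeated by any center is \textbf{$\rho$-stable}.
\end{definition}

\subsection{Results and Outline}
In Section~\ref{sec:lower} we prove Theorem~\ref{thm:lower}: for $\rho<2.175$, neither a $\rho$-proportional clustering nor a $\rho$-stable center is guaranteed to exist.

In Section~\ref{sec:upper} we prove Theorem~\ref{thm:upper}: a $2.245$-stable center always exists, and local search finds one in polynomial time. Corollary~\ref{cor:two} then improves the guarantee of Greedy Capture for $k=2$. Theorem~\ref{thm:upper} also shows that copying single-center instances, which is how the general lower bounds have been obtained, cannot prove that $1+\sqrt2$ is optimal.

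\begin{center}
\begin{tabular}{|l||c|c|}
\hline
 & Previously & This paper\\ \hline\hline
Lower bound, proportional clustering & $2.1508$ \cite{CDOa} & $2.175$\\ \hline
Lower bound, stable center & $2.1508$ \cite{CDOa} & $2.175$\\ \hline
Upper bound, stable center & $1+\sqrt2$ \cite{KP26,CDOa} & $2.245$\\ \hline
Upper bound, proportional clustering with $k=2$ & $1+\sqrt2$ \cite{CFLM} & $2.245$\\ \hline
\end{tabular}
\end{center}

We do not improve the upper bound of $1+\sqrt2$ for $k\ge3$. All of our proofs are self-contained.

\subsection{Related Work}
\textbf{General Metrics.} The original bounds in~\cite{CFLM} were $2$ and $1+\sqrt2$. The work closest to ours is that of Cookson, Deltl, and Oh~\cite{CDOa}. They show how to turn an instance with no stable center into one with no proportional clustering, and they obtain the bound $2.1508$ by a computer search over cycles of defeats. They also determine the threshold for stable centers when $m\le6$. We use their reduction, their formulation in terms of cycles, and their inequality relating consecutive steps of a cycle. Our contributions are the instance in Section~\ref{sec:lower} and the counting argument in Section~\ref{sec:upper}.

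\textbf{Restricted Settings.} Micha and Shah~\cite{MS} show that Greedy Capture is $2$-proportional when centers may be placed anywhere in Euclidean space. In a second paper, Cookson, Deltl, and Oh~\cite{CDOb} use Scarf's theorem to prove that a $2$-proportional clustering exists whenever $\N\subseteq\M$, which is optimal. They leave the general case open with bounds $[2.1508,\,1+\sqrt2]$.

\textbf{Social Choice.} When every point of the space is a feasible center, stable centers are the $\beta$-plurality points studied in~\cite{ABGH,FF}. Kellerhals and Peters~\cite{KP26} connected these to proportional clustering and suggested the single-center problem as a route to better bounds.

\section{Non-Existence of Proportional Solutions}
\label{sec:lower}
We start with the lower bound.

\begin{theorem}
\label{thm:lower}
There is an instance with no $\rho$-stable center for any $\rho<2.175$, and there is an instance with no $\rho$-proportional clustering for any $\rho<2.175$.
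\end{theorem}

Throughout this section, $\sigma=2.175$. The theorem follows from a single cycle.

\begin{lemma}[Proved in Sections~\ref{sec:coalitions}--\ref{sec:paths}]
\label{lemma:cycle}
There is an instance with $2q-1$ points, for some integer $q$, and $33$ cyclically ordered centers with the following property. For every center $x$ with successor $x^+$, at least $q$ points $i$ satisfy $0<\sigma\, d(i,x^+)\le d(i,x)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\rho<\sigma$. In Lemma~\ref{lemma:cycle}, every center is $\rho$-defeated by its successor, which proves the first statement.

For the second we apply the copying argument of~\cite[Theorem 3.1]{CDOa}. Take $q$ copies of the instance, and set all distances between different copies to three times the diameter of one copy. Let $k=2q-1$, so that $n/k=q$. Any solution opens at most one center in some copy. If it opens $x$ there, then $q$ points of that copy form a $\rho$-blocking coalition by deviating to $x^+$. If it opens none, then any $q$ points of that copy can deviate to any of its centers.
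\end{proof}

\subsection{The Coalitions}
\label{sec:coalitions}
The cycle consists of three blocks of eleven centers. For $b\in\mathbb Z_3$ and $t\in\{1,\dots,11\}$ there is a center $x_{b,t}$ and a \emph{site} $a_{b,t}$ at which points are located. We call $x_{b,t}$ and $a_{b,t}$ \emph{partners}, and we say that both have \emph{type} $t$. The successor of $x_{b,t}$ is $x_{b,t+1}$ if $t<11$, and $x_{b+1,1}$ if $t=11$.

Each center $x=x_{b,t}$ has a set of sites $S(x)=S_{b,t}$, whose points will prefer $x$ to its predecessor. The following table gives, for each site $a_{b,\tau}$, the values of $t$ for which it lies in the indicated set.
\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
Site $a_{b,\tau}$ & $S_{b-1,t}$ & $S_{b,t}$ & $S_{b+1,t}$\\ \hline\hline
$\tau$ even & even $t\le\tau$ & $t=\tau$, and odd $t<\tau$ & even $t\le\tau$\\ \hline
$\tau<11$ odd & odd $t$ & $t=\tau$, and even $t\ne\tau+1$ & odd $t<11$\\ \hline
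$\tau=11$ & odd $t$ & $t=11$, and even $t$ & even $t$\\ \hline
\end{tabular}
\end{center}
Equivalently, $S_{b,t}$ consists of $a_{b,t}$ and the following sites.
\begin{itemize}
\item For odd $t<11$: $a_{b,\tau}$ with $\tau>t$ even, $a_{b+1,\tau}$ with $\tau$ odd, and $a_{b-1,\tau}$ with $\tau<11$ odd.
\item For $t=11$: $a_{b+1,\tau}$ with $\tau$ odd.
\item For even $t$: $a_{b,\tau}$ with $\tau\ne t-1$ odd, $a_{b\pm1,\tau}$ with $\tau\ge t$ even, and $a_{b-1,11}$.
\end{itemize}
In particular, the only site in $S(x)\cap S(x^+)$ is the partner of $x^+$.

We place $\mu_\tau$ points at each site of type $\tau$.
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|c|c|c|c|c|c|}
\hline
$\tau$ &1&2&3&4&5&6&7&8&9&10&11\\ \hline\hline
$\mu_\tau$ &683&1&684&4&688&16&704&64&768&256&4551\\ \hline
\end{tabular}
\end{center}

\begin{lemma}
\label{lemma:sizes}
Let $q=12629$. There are $2q-1$ points in total, and every $S_{b,t}$ holds exactly $q$ of them.
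\end{lemma}
\begin{proof}
The $\mu_\tau$ sum to $341$ over even $\tau$ and to $3527$ over odd $\tau<11$. The total is therefore $3(341+3527+4551)=25257=2q-1$.

Let $E_t$ be the sum of $\mu_\tau$ over even $\tau<t$. Then $\mu_t=683+E_t$ for odd $t<11$. For even $t$, we have $\mu_t=1+3E_t$ and $\mu_{t-1}=683+E_t$. So the number of points in $S_{b,t}$ is
\begin{align*}
\mu_t+(341-E_t)+2\cdot3527+4551&=q &&\text{for odd } t<11,\\
3527+2\cdot4551&=q &&\text{for } t=11,\\
\mu_t+(3527-\mu_{t-1})+2(341-E_t)+2\cdot4551&=q &&\text{for even } t.\qedhere
\end{align*}
\end{proof}

\subsection{The Metric}
\label{sec:metric}
Join each center $x$ to every site in $S(x)$. This bipartite graph is connected, and $d$ will be its shortest path metric. The edge lengths use the following parameters, whose subscripts are read modulo $11$.
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|c|c|c|c|c|c|}
\hline
$\tau$ &1&2&3&4&5&6&7&8&9&10&11\\ \hline\hline
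$s_\tau$ &930&750&878&860&940&900&975&920&990&930&1000\\ \hline
$\alpha_\tau$ &1750&1640&1765&1680&1825&1719&1855&1735&1870&1745&1880\\ \hline
$\gamma_\tau$ &&1820&&1800&&1840&&1860&&1870&\\ \hline
$w_\tau$ &2390&2390&2640&2540&2765&2619&2830&2655&2852&2670&2390\\ \hline
\end{tabular}
\end{center}
There are four kinds of edges.
\begin{itemize}
\item A \emph{short edge} joins partners of type $\tau$, and has length $s_\tau$.
\item An \emph{$\alpha$-edge} joins $x_{b,1}$ to $a_{b,\tau}$ with $\tau$ even, or to $a_{b+1,\tau}$ with $\tau$ odd. It has length $\alpha_\tau$.
\item A \emph{$\gamma$-edge} joins $x_{b,t}$ with $t$ even to $a_{b-1,11}$, and has length $\gamma_t$.
\item Every other edge is \emph{ordinary}. An ordinary edge between a center of type $t$ and a site of type $\tau$ has length $(w_{t-1}+\alpha_\tau)/\sigma$.
\end{itemize}
Edges that are not short are called \emph{long}. Note that the short edges form a perfect matching.

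Put $h_1=\alpha_{11}$, $h_\tau=\gamma_\tau$ for even $\tau$, and $h_\tau=(w_{\tau-1}+\alpha_{11})/\sigma$ for odd $\tau\ge3$. The parameters satisfy
\begin{align}
\sigma s_2\le\alpha_2\quad\text{and}\quad \sigma^2 s_\tau&\le w_{\tau-2}+\alpha_\tau &&\text{for }\tau\ne2,\label{eq:short}\\
\sigma\alpha_\tau&\le s_{11}+h_\tau+s_\tau &&\text{for all }\tau,\label{eq:alpha}\\
\sigma\gamma_\tau&\le s_{\tau-1}+(w_{10}+\alpha_{\tau-1})/\sigma+s_{11} &&\text{for even }\tau.\label{eq:gamma}
\end{align}
The next table verifies this, with left sides rounded up and right sides rounded down.
\begin{center}
\begin{tabular}{|l||c|c|c|c|c|c|c|c|c|c|c|}
\hline
$\tau$ &1&2&3&4&5&6&7&8&9&10&11\\ \hline\hline
\eqref{eq:short} left &4400&1632&4154&4069&4447&4258&4613&4353&4684&4400&4731\\
\eqref{eq:short} right&4420&1640&4155&4070&4465&4259&4620&4354&4700&4400&4732\\ \hline
\eqref{eq:alpha} left &3807&3567&3839&3654&3970&3739&4035&3774&4068&3796&4089\\
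\eqref{eq:alpha} right&3810&3570&3841&3660&3972&3740&4043&3780&4075&3800&4091\\ \hline
\eqref{eq:gamma} left &&3959&&3915&&4002&&4046&&4068&\\
\eqref{eq:gamma} right&&3962&&3917&&4006&&4055&&4077&\\ \hline
\end{tabular}
\end{center}
We also need some coarser estimates.

\begin{lemma}
\label{lemma:coarse}
The following statements hold.
\begin{enumerate}
\item[(a)] Short edges have length at least $750$, and long edges at least $1640$. At a site whose type is not $2$, these bounds improve to $860$ and $1680$.
\item[(b)] A long edge at a center whose type is not $1$ has length at least $1800$.
\item[(c)] An ordinary edge at a site of type $\tau$ has length at least $\alpha_\tau+80$. A $\gamma$-edge has length at least $\alpha_{11}-80$.
\item[(d)] A long edge at a center of type $t$ has length at least $w_t-860$.
\item[(e)] For all $\tau$, $2390\le w_\tau\le s_\tau+\alpha_\tau$ and $\alpha_\tau-s_\tau\le890$. Moreover, $w_2<w_4<\dots<w_{10}$.
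\end{enumerate}
\end{lemma}
\begin{proof}
An ordinary edge at a site of type $\tau$ has length at least $(2390+\alpha_\tau)/\sigma$. Since $1640\le\alpha_\tau\le1880$, this exceeds both $1850$ and $\alpha_\tau+80$. Parts (a), (b), (c), and (e) can now be read from the parameter table.

Part (d) follows from (a) for $t\in\{1,2,11\}$, and from (b) for $t\in\{3,4,6,8\}$. For $t=5,7,9,10$ the required lengths are $1905$, $1970$, $1992$, and $1810$. Sites of type $2$ are adjacent only to centers of types $1$ and $2$. Hence the ordinary edges in question have length at least $(w_{t-1}+1680)/\sigma$, which exceeds $1940$, $1976$, $1993$, and $2083$ respectively. The only other long edges at these centers have length $\gamma_{10}=1870$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:cycle}}
\label{sec:paths}
Fix a center $x=x_{b,t}$ and a site $a\in S(x^+)$ of type $\tau$. Let $R$ be $\sigma$ times the length of the edge $ax^+$. By Lemma~\ref{lemma:sizes}, it suffices to show that every simple path from $x$ to $a$ has length at least $R$. We have
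\begin{equation}
\label{eq:target}
R\le w_t+\alpha_\tau\le4732.
\end{equation}
Indeed, the first inequality is an equality if $ax^+$ is ordinary. Otherwise $ax^+$ has length at most $\alpha_\tau$, and $(\sigma-1)\alpha_\tau\le2209<w_t$.

Every path from $x$ to $a$ has an odd number of edges. If it has one edge, then $a$ is the partner of $x^+$ and $R=\sigma s_\tau$. The edge $xa$ has length $\alpha_2$ if $\tau=2$, and $(w_{\tau-2}+\alpha_\tau)/\sigma$ otherwise, so \eqref{eq:short} applies. A path with five or more edges has at least two long edges, and so has length at least $2\cdot1640+3\cdot750>4732$. A path of three long edges has length at least $3\cdot1640>4732$.

It remains to consider a path $x,a',y,a$ that contains a short edge. Write $e_1,e_2,e_3$ for its edges, and also for their lengths. Short edges are never adjacent, so there are four cases.

\medskip\noindent\textbf{Case 1: $e_1$ and $e_3$ are short.}
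Here $a'=a_{b,t}$, and $y\ne x$ is a neighbor of $a'$ whose partner lies in $S(x^+)$. We read the possibilities from Section~\ref{sec:coalitions}.
\begin{itemize}
\item Let $t$ be even. The neighbors of $a'$ other than $x$ have the form $x_{b,\tau}$ with $\tau<t$ odd, or $x_{b\pm1,\tau}$ with $\tau$ even. None of their partners lies in $S_{b,t+1}$, so no such path exists.
\item Let $t<11$ be odd. The neighbors have the form $x_{b\pm1,\tau}$ with $\tau$ odd, or $x_{b,\tau}$ with $\tau\ne t+1$ even. The only one whose partner lies in $S_{b,t+1}$ is $x_{b-1,11}$. So $R=\sigma\gamma_{t+1}$, the path has length $s_t+(w_{10}+\alpha_t)/\sigma+s_{11}$, and \eqref{eq:gamma} applies.
\item Let $t=11$. The neighbors whose partners lie in $S_{b+1,1}$ are $x_{b+1,\tau}$ with $\tau$ even, and $x_{b-1,\tau}=x_{b+2,\tau}$ with $\tau$ odd. For each of them $R=\sigma\alpha_\tau$, the path has length $s_{11}+h_\tau+s_\tau$, and \eqref{eq:alpha} applies.
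\end{itemize}

In the remaining cases, the letters (a)--(e) refer to Lemma~\ref{lemma:coarse}. By \eqref{eq:target}, it is enough to show that the path has length at least $w_t+\alpha_\tau$.

\medskip\noindent\textbf{Case 2: only $e_3$ is short.}
Here $y$ has type $\tau$, and we need $e_1+e_2\ge w_t+(\alpha_\tau-s_\tau)$. If $a'$ has type $2$, then $t\in\{1,2\}$ and $e_1+e_2\ge3280=w_t+890$, which suffices by (e). Otherwise, by (d), it is enough that $e_2\ge860+(\alpha_\tau-s_\tau)$. For $\tau=1$ the right side is $1680$, and (a) applies. For $\tau\ne1$ it is at most $1750$, and (b) applies.

\medskip\noindent\textbf{Case 3: only $e_1$ is short.}
Here $a'$ has type $t$. If $e_2$ is a $\gamma$-edge, then $t=11$ and $e_1+e_2\ge2800>w_t$. If not, then $e_1+e_2\ge s_t+\alpha_t\ge w_t$ by (c) and (e). Also $e_3\ge\alpha_\tau$ unless $e_3$ is a $\gamma$-edge, so only that possibility remains. In that event all other long edges at $y$ are ordinary, and (c) gives
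\[
e_1+e_2+e_3\ge s_t+(\alpha_t+80)+(\alpha_\tau-80)\ge w_t+\alpha_\tau.
\]

\medskip\noindent\textbf{Case 4: only $e_2$ is short.}
Write $y=x_{c,u}$ and $a'=a_{c,u}$. If $u=2$, then $t\in\{1,2\}$ and $e_1+e_2\ge1640+750=w_t$. If $u\ne2$, then $e_1+e_2\ge w_t$ by (a) and (d). So again we are done unless $e_3$ is a $\gamma$-edge. In that event $u$ is even, $a=a_{c-1,11}$, and there are two possibilities for the neighbor $x$ of $a'$.
\begin{itemize}
\item Suppose $x=x_{c\pm1,t}$ with $t\le u$ even. Then $e_1$ is ordinary. By (c) and (e), the path has length at least $(\alpha_u+80)+s_u+(\alpha_\tau-80)\ge w_u+\alpha_\tau\ge w_t+\alpha_\tau$.
\item Suppose $x=x_{c,t}$ with $t<u$ odd. Then $ax^+$ is itself a $\gamma$-edge, so $R\le1870\,\sigma<4068$. The path has length at least $w_t+1800\ge4190>R$.
\end{itemize}
This covers all paths and proves Lemma~\ref{lemma:cycle}. \qed

\section{Existence and Computation of $2.245$-Approximate Solutions}
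\label{sec:upper}
Throughout this section, $\rho=2.245$. Algorithm~\ref{alg:local} is the Local Capture heuristic of~\cite{CFLM}, specialized to one center and a majority threshold. Its output is clearly $\rho$-stable, so the only question is whether it terminates.

\begin{algorithm}
\caption{Local Capture with One Center}
\label{alg:local}
\begin{algorithmic}[1]
\STATE Let $x$ be any center in $\M$
\WHILE{some $y\in\M$ $\rho$-defeats $x$}
\STATE $x\gets y$
\ENDWHILE
\STATE return $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
No instance has a cycle of $2.245$-defeats. Consequently, Algorithm~\ref{alg:local} makes fewer than $m$ swaps and returns a $2.245$-stable center in $O(m^2n)$ time.
\end{theorem}

We prove this in Section~\ref{sec:upperProof}, after recording its consequence for proportionality.

\begin{corollary}
\label{cor:two}
For $k=2$, a $2.245$-proportional clustering always exists and can be computed in $O(m^2n)$ time.
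\end{corollary}
\begin{proof}
Choose any point $j$, and let $z$ be a center nearest to it. Let $x$ be the output of Algorithm~\ref{alg:local} on $\N\setminus\{j\}$. Open $x$ and $z$, adding an arbitrary second center if they coincide. A $\rho$-blocking coalition cannot contain $j$. It would therefore consist of at least $\lceil n/2\rceil>(n-1)/2$ of the other points, contradicting the stability of $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{sec:upperProof}
Suppose that there is a cycle of $\rho$-defeats, and unroll it into a periodic sequence $(x_t)_{t\in\mathbb Z}$. Define
\[
S_t=\{i\in\N:\rho\, d(i,x_t)<d(i,x_{t-1})\},\qquad L_t=d(x_{t-1},x_t).
\]
Every $S_t$ has more than $n/2$ points. In particular, any two of these sets intersect, and every $L_t$ is positive.

The proof of the bound $1+\sqrt2$ in~\cite{CDOa} uses only that consecutive sets intersect. We use the stronger fact that the average point lies in more than half of the sets. Starting from the shortest step of the cycle, we show that each time a point lies in both sets of a pair $S_{2j},S_{2j+1}$, it must compensate by missing both sets of another such pair.

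\subsubsection{Step 1: Comparing Consecutive Moves}
Let
\[
\lambda=\frac{\rho+1}{\rho(\rho-1)}\approx1.161,\qquad p=\frac{2\rho}{\rho^2-1}\approx1.111.
\]
Parts (a)--(c) of the next lemma are the argument of~\cite[Lemma 4.1]{CDOa}.

\begin{lemma}
\label{lemma:basic}
For every $t$, the following hold.
\begin{enumerate}
\item[(a)] If $i\in S_t$, then $d(i,x_t)<L_t/(\rho-1)$.
\item[(b)] If $i\in S_t$, then $L_t<(1+1/\rho)\,d(i,x_{t-1})$.
\item[(c)] $L_{t+1}<\lambda L_t$.
\item[(d)] $d(x_{t-2},x_t)>(\rho-1)L_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), note that $\rho\, d(i,x_t)<d(i,x_{t-1})\le d(i,x_t)+L_t$. Part (b) follows from $L_t\le d(i,x_{t-1})+d(i,x_t)$. For (c), apply (a) and (b) to a point of $S_t\cap S_{t+1}$.

For (d), take $i\in S_{t-1}\cap S_t$, and put $u=d(i,x_{t-1})$ and $v=d(i,x_t)$. Then $u>\rho v$, so
\[
d(x_{t-2},x_t)\ge d(i,x_{t-2})-v>\rho u-v=(\rho-1)(u+v)+(u-\rho v)>(\rho-1)L_t.\qedhere
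\]
\end{proof}

Shift the indices so that $L_0$ is the smallest of the $L_t$, and rescale so that $L_0=\rho-1$. By Lemma~\ref{lemma:basic}(a), every point of $S_0$ is at distance less than $1$ from $x_0$.

\subsubsection{Step 2: Excluding Membership Patterns}
For odd $t\ge1$, let $A_t=S_0\cap S_{t-1}\cap S_t$. Call an odd number $T\ge1$ \emph{anchored} if $A_1,A_3,\dots,A_T$ are all nonempty. Up to an anchored time, the moves cannot become much longer than $L_0$.

\begin{lemma}
\label{lemma:scale}
Let $T$ be anchored, and let $t$ be odd with $1\le t\le T$. Then $d(i,x_{t-1})<p$ for every $i\in A_t$, and $L_t<(1+1/\rho)p$.
\end{lemma}
\begin{proof}
We prove the first claim by induction. For $t=1$ we have $d(i,x_0)<1<p$. For $t\ge3$, choose $j\in A_{t-2}$. Then $d(j,x_{t-2})<d(j,x_{t-3})/\rho<p/\rho$. Since $i,j\in S_0$, we also have $d(i,j)<2$. As $i\in S_{t-1}$, it follows that
\[
\rho\, d(i,x_{t-1})<d(i,x_{t-2})<2+p/\rho=\rho p.
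\]
The second claim follows from Lemma~\ref{lemma:basic}(b), because $A_t$ is nonempty.
\end{proof}

\begin{lemma}
\label{lemma:patterns}
Let $T$ be anchored.
\begin{enumerate}
\item[(i)] If $t$ is odd, $1\le t\le T$, and $i\in A_t$, then $i\notin S_{t+1}$ and $i\notin S_{t+2}$.
\item[(ii)] If $t$ is even, $2\le t\le T+1$, and $i\in S_{t-1}\cap S_t$, then $i\notin S_{t+1}$. If in addition $t<T$, then $i\notin S_{t+2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s=d(i,x_t)$. In case (i), Lemmas~\ref{lemma:scale} and~\ref{lemma:basic}(c) give
\begin{equation}
\label{eq:odd}
s<p/\rho,\qquad L_{t+1}<\lambda(1+1/\rho)p.
\end{equation}
In case (ii), Lemmas~\ref{lemma:basic}(a) and~\ref{lemma:scale} give $d(i,x_{t-1})<L_{t-1}/(\rho-1)<\lambda p$. If $t<T$, then Lemma~\ref{lemma:scale} also applies to $t+1$. Hence
\begin{equation}
\label{eq:even}
s<\lambda p/\rho,\qquad\text{and}\qquad L_{t+1}<(1+1/\rho)p\ \text{ if } t<T.
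\end{equation}

In both cases $s<\lambda p/\rho<0.58$. If $i\in S_{t+1}$, then Lemma~\ref{lemma:basic}(b) gives $L_{t+1}<(1+1/\rho)s<1<L_0$, contradicting the minimality of $L_0$.

Now suppose that $i\in S_{t+2}$, with $t<T$ in case (ii). Then $\rho\, d(i,x_{t+2})<d(i,x_{t+1})\le s+L_{t+1}$. Either of \eqref{eq:odd} and \eqref{eq:even} yields
\[
d(x_t,x_{t+2})<\Bigl(1+\frac1\rho\Bigr)s+\frac{L_{t+1}}{\rho}
<\Bigl(1+\frac1\rho\Bigr)\frac{(1+\lambda)p}{\rho}
=\frac{2(\rho^2+1)}{\rho^2(\rho-1)^2}<1.55.
\]
On the other hand, Lemma~\ref{lemma:basic}(d) gives $d(x_t,x_{t+2})>(\rho-1)L_{t+2}\ge(\rho-1)^2>1.55$, a contradiction.
\end{proof}

\subsubsection{Step 3: Counting Memberships}
Group the nonnegative times into pairs $(0,1),(2,3),\dots$. For a point $i$, give each pair the label $11$, $10$, $01$, or $00$, according to which of its two sets contain $i$. For odd $T$, let $f_i(T)$ be the number of labels $11$ minus the number of labels $00$ among the pairs up to $(T-1,T)$. Since $|S_t|\ge(n+1)/2$,
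\begin{equation}
\label{eq:count}
\sum_{i\in\N}f_i(T)=\sum_{t=0}^{T}|S_t|-n\cdot\frac{T+1}{2}\ge\frac{T+1}{2}.
\end{equation}

\begin{lemma}
\label{lemma:count}
If $T$ is anchored, then $f_i(T+2)\le1$ for every $i$, with equality only if $i\in A_{T+2}$.
\end{lemma}
\begin{proof}
We consider only the pairs up to $(T+1,T+2)$. First let $i\in S_0$. By Lemma~\ref{lemma:patterns}(i), every label $11$ that is not on the last pair is immediately followed by $00$. The claim follows.

Now let $i\notin S_0$, so that the first label is $01$ or $00$. Take any pair labeled $11$, and let $Q$ be the latest earlier pair whose label is not $10$. We claim that $Q$ is labeled $00$. If not, its label ends in $1$. Let $(t,t+1)$ be the pair following $Q$. Its label begins with $1$, so $i\in S_{t-1}\cap S_t$, where $t$ is even and $2\le t\le T+1$. If $(t,t+1)$ is the chosen pair, then $i\in S_{t+1}$. Otherwise $t<T$, and the next pair is labeled $10$ or $11$, so $i\in S_{t+2}$. Both conclusions contradict Lemma~\ref{lemma:patterns}(ii).

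Only labels $10$ lie between $Q$ and the chosen pair, so distinct pairs labeled $11$ give distinct pairs $Q$. Therefore $f_i(T+2)\le0$.
\end{proof}

We can now finish the proof. The number $1$ is anchored, because $S_0\cap S_1\ne\emptyset$. If $T$ is anchored, then by \eqref{eq:count} some point has $f_i(T+2)\ge1$. By Lemma~\ref{lemma:count} this point lies in $A_{T+2}$, so $T+2$ is anchored. Thus every odd $T\ge1$ is anchored. Lemma~\ref{lemma:count} and \eqref{eq:count} then give $(T+3)/2\le n$ for all such $T$, which is false for large $T$.

Hence there is no cycle, and Algorithm~\ref{alg:local} never revisits a center. Each iteration takes $O(mn)$ time, which completes the proof of Theorem~\ref{thm:upper}. \qed

\section{Conclusion and Open Directions}
\label{sec:open}
We have shown that the best possible approximation to proportionality in general metrics lies in $[2.175,\,1+\sqrt2]$, and that the corresponding threshold for a single center and majority coalitions lies in $[2.175,\,2.245]$.

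The main question left open is whether $1+\sqrt2$ can be improved for all $k$. Our counting argument does not extend directly. It relies on each coalition overlapping the one immediately before it, whereas with several centers a new coalition may overlap only a much older one, or none. If $1+\sqrt2$ is optimal, then Theorem~\ref{thm:upper} shows that a proof must exploit interactions among several open centers. It would also be interesting to determine the single-center threshold exactly, and to know whether the general threshold exceeds it.

\end{document}
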